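# Sharp remainders for second-order radial-asymptotic proto-derivatives of Borwein perturbation maps under almost every dilation of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional parametric vector optimization problems whose feasible set map in the objective space is closed-valued, locally Lipschitz and second-order radial-asymptotic proto-differentiable at a Borwein efficient value. No compactness, domination or total ordering is assumed. For almost every linear dilation of the ordering cone that keeps this value Borwein efficient, a remainder $\eta$ for the feasible set map gives a remainder $O((\eta\log^{1+\varepsilon}(1/\eta))^{1/n})$ for the Borwein perturbation map. With $d$ parameters and $m\ge2$ objectives, $n=d+m-1$ in the zero direction and $n=d+m-2$ otherwise. The estimate is a case of an integral test, which is exact in the zero direction and, for $d\ge2$, in a nonzero direction: if the integral diverges, a single problem violates the estimate for a whole interval of dilations. We also give a sufficient condition for the undilated cone, which yields a corrected form of a theorem of Pham and Nguyen.

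**Mathematics Subject Classification.** 49J53, 90C29, 90C31.

**Keywords.** Parametric vector optimization, Borwein perturbation map, second-order radial-asymptotic derivative, dilating cone, remainder estimate.

## 1. Introduction

Sensitivity analysis in vector optimization asks how the efficient frontier moves with a parameter. In the primal approach one differentiates the feasible set map $F$ in the objective space and compares the minimal points of its derivative with the derivative of the frontier. Tanino [12] made this comparison for contingent derivatives, and Shi [11] weakened his assumptions by means of the TP-derivative. Tung [13] introduced the second-order radial-asymptotic derivative. Inner and outer estimates for related second-order derivatives appear in [8].

A stronger requirement is that the difference quotients of the frontier converge. This is proto-differentiability in the sense of Rockafellar [9]. It was studied for frontier maps by Huy and Lee [5], and at higher orders by Tung [14, 15]. Luc, Soleimani-damaneh and Zamani [6] obtained semi-differentiability at uniformly efficient values. Uniform efficiency also underlies the recent second-order frontier formula of Bao and Cao [2]. On the quantitative side, Bednarczuk [3] proved upper Hölder continuity of minimal points under a growth assumption on the rate of containment.

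Our starting point is Theorem 3.6 of Pham and Nguyen [7]. It states that the Borwein perturbation map is second-order radial-asymptotic proto-differentiable, with derivative formed by the Borwein minimal points of the derivative of $F$. Its assumptions include directional compactness, domination, and total ordering of each $F(p)$. The last two reduce the frontier to a single point.

We remove these three assumptions and estimate how fast the difference quotients converge. Let $F$ be closed-valued, locally Lipschitz and proto-differentiable in the above sense at a Borwein efficient value. For a prescribed cone $K$, the Borwein map may then fail to be proto-differentiable (Example 3.9). We therefore embed $K=K_1$ in its family of linear dilations $K_\sigma$. The results are as follows, with $n$ as in the abstract.

* If $\omega$ is positive and nondecreasing and $\int_0^1\omega(\rho)\rho^{-n-1}d\rho<\infty$, then for almost every admissible $\sigma$ and all small $\rho$, a remainder at most $\omega(\rho)$ for $F$ gives a remainder at most $\rho$ for the Borwein map (Theorem 3.4).
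* If the integral diverges, this can fail for every $\sigma$ in a prescribed interval, even when all assumptions of [7] except total ordering hold (Theorem 3.5). We prove this for $m\ge2$, in the zero direction and, if $d\ge2$, in a nonzero direction.
* For $K$ itself, convergence holds if nearby Borwein points stay weakly minimal under a dilation that is large compared with the remainder of $F$ (Theorem 3.6).

The last result gives the theorem of [7] in corrected form (Corollary 3.7). The correction is a curvature term, without which the statement is false (Example 3.8). We know of no earlier remainder estimate for general nonconvex frontiers that needs neither a growth condition nor uniform efficiency.

Section 2 contains the definitions and a perturbation estimate for minimal points. Section 3 contains the main results and the examples.

## 2. Preliminaries

Let $P,X,Y$ be Euclidean spaces, with $d=\dim P\ge1$ and $m=\dim Y\ge1$. Let $K\subset Y$ be a pointed closed convex cone with nonempty interior. Products carry the Euclidean norm, and $\mathbb B$ is the closed unit ball. A multifunction $H$ is $L$-Lipschitz on $U$ if $H(p)\subset H(p')+L\|p-p'\|\mathbb B$ for all $p,p'\in U$.

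Limits of sets are Painlevé–Kuratowski limits. With $\sup\emptyset=0$, put
$$\operatorname{haus}_R(A,A')=\max\Big\{\sup_{a\in A\cap R\mathbb B}\operatorname{dist}(a,A'),\ \sup_{a\in A'\cap R\mathbb B}\operatorname{dist}(a,A)\Big\}.$$
Sets $A_k$ converge to a nonempty closed set $A$ if and only if $\operatorname{haus}_R(A_k,A)\to0$ for every $R>0$ [10, Theorem 4.10].

**Definition 2.1** (see [7]). A point $y\in A\subset Y$ is *$K$-minimal* if $(A-y)\cap(-K)=\{0\}$. It is *Borwein $K$-minimal* if $\operatorname{cl}\operatorname{cone}(A-y)\cap(-K)=\{0\}$. The latter points form the set $\operatorname{BoMin}_KA$.

Let $H:P\rightrightarrows Y$, $(\bar p,\bar y)\in\operatorname{gph}H$ and $(\bar u,\bar v)\in P\times Y$. Given a curve $\hat y$ with $\hat y(0)=\bar y$, set
$$\Delta_{t,s}H(q)=\frac{H(\bar p+t\bar u+sq)-\hat y(t)}{s},\qquad t,s>0 .$$
For $\lambda>0$ we have
$$\operatorname{gph}\Delta_{t,\lambda s}H=\lambda^{-1}\operatorname{gph}\Delta_{t,s}H. \tag{2.1}$$
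Hence convergence of these graphs to a closed cone, as $t,s\to0^+$, can be tested with $\operatorname{haus}_1$ alone.

**Definition 2.2** (see [7, 13]). Take $\hat y(t)=\bar y+t\bar v$. The *second-order radial-asymptotic derivative* $D^2_SH$ and its *adjacent* version $D^{2(b)}_SH$ have as graphs the outer and the inner limit of $\operatorname{gph}\Delta_{t,s}H$ as $t,s\to0^+$. If they coincide, $H$ is *second-order radial-asymptotic proto-differentiable* at $(\bar p,\bar y)$ in the direction $(\bar u,\bar v)$.

Below we just say *proto-differentiable*, and we omit the point and the direction from the notation. The direction $(0,0)$ gives the first-order notion of [9].

**Remark 2.3.** In [7] one writes $s_k=t_kr_k/2$ with $r_k>0$, and requires $t_kr_kq_k\to0$. For $q_k\to q\neq0$ this means $s_k\to0$. We use only such sequences, in all definitions. Some restriction is necessary, since $r_k=1/t_k$ would make every adjacent derivative empty at every $q\ne0$.

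Fix $e\in\operatorname{int}K$ and a linear functional $\ell$ that is positive on $K\setminus\{0\}$, with $\ell(e)=1$. Put $Z=\ker\ell$, and write $(z,\zeta)$ for $z+\zeta e$. The function $\gamma(z)=\min\{\zeta\mid(z,\zeta)\in K\}$ is sublinear on $Z$ and positive off the origin. For $\sigma>0$ define
$$K_\sigma=\{(z,\zeta)\mid\zeta\ge\sigma\gamma(z)\},\qquad\varphi_\sigma(z,\zeta)=\zeta+\sigma\gamma(-z).$$
Then $K_1=K$, the function $\varphi_\sigma$ is sublinear, and $-K_\sigma=\{\varphi_\sigma\le0\}$. For example, let $K=\mathbb R^m_+$, $e=(1,\dots,1)$, and let $\ell$ be the mean. Ordering by $K_\sigma$ then amounts to replacing each objective $f_i$ by $\sigma f_i+(1-\sigma)\ell(f)$.

The weakly $K_\sigma$-minimal points of $A$ form the set
$$W_\sigma(A)=\{y\in A\mid\varphi_\sigma(y'-y)\ge0\ \text{ for all }y'\in A\}.$$
It increases with $\sigma$ and is closed if $A$ is closed. Part (ii) below is the familiar description of proper efficiency by dilating cones, which goes back to Henig [4].

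**Proposition 2.4.**

(i) *For each $\beta>0$ there is $\kappa_0$ such that, for $0<\tau<\sigma\le\beta$ and $\varepsilon\ge0$,*
$$\varphi_\sigma(y)\le0,\quad\varphi_\tau(y)\ge-\varepsilon\quad\Longrightarrow\quad\|y\|\le\frac{\kappa_0\varepsilon}{\sigma-\tau}.$$

(ii) $\operatorname{BoMin}_{K_\sigma}A=\bigcup_{0<\tau<\sigma}W_\tau(A)\subset W_\sigma(A)$.

*Proof.* (i) Let $y=(z,\zeta)$. Subtraction gives $\gamma(-z)\le\varepsilon/(\sigma-\tau)$, and then $-\sigma\varepsilon/(\sigma-\tau)\le\zeta\le0$.

(ii) If $y\in W_\tau(A)$ with $\tau<\sigma$, then $\varphi_\tau\ge0$ on $\operatorname{cl}\operatorname{cone}(A-y)$, and (i) applies with $\varepsilon=0$. Conversely, let $y\in\operatorname{BoMin}_{K_\sigma}A$. Then $\varphi_\sigma>0$ on the compact set of unit vectors of that cone, so $\varphi_\tau>0$ there for some $\tau<\sigma$. □

The next estimate is an argument of Ekeland type; see [1] for the use of such arguments in the stability of minimal points.

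**Proposition 2.5.** *Let $0<\tau_0<\alpha<\beta$ and $L,b\ge0$. There are $R\ge3$ and $\kappa_1>0$ with the following property. Suppose that on $(R+2)\mathbb B$ the maps $\Phi,\Psi:P\rightrightarrows Y$ are closed-valued and $L$-Lipschitz, and that*
$$\varphi_{\tau_0}(y)\ge-b\|q\|\quad\text{for }y\in\Phi(q)\cup\Psi(q),\ \|q\|\le R+2.$$
*Suppose also that $\operatorname{haus}_R(\operatorname{gph}\Phi,\operatorname{gph}\Psi)\le\eta\le1$. If $\alpha\le\tau<\sigma\le\beta$, $y\in W_\tau(\Phi(q))$ and $\|(q,y)\|\le3$, then*
$$\operatorname{dist}\big(y,W_\sigma(\Psi(q))\big)\le\frac{\kappa_1\eta}{\sigma-\tau}.$$

*Proof.* Let $\Lambda$ be a common Lipschitz constant of the functions $\varphi_\sigma$ with $\sigma\le\beta$. Put
$$b'=3b+\Lambda(5+2L),\qquad R=8+2L+\frac{\kappa_0b'}{\alpha-\tau_0}.$$
We may assume $\eta>0$; put $\eta'=2(1+L)\eta$. A point of either graph in $R\mathbb B$ is within $2\eta$ of a point of the other graph. By the Lipschitz property, it is within $\eta'$ of such a point with the same first coordinate.

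Choose $y_0\in\Psi(q)$ with $\|y_0-y\|\le\eta'$, and let $S=\Psi(q)\cap(y_0-K_\sigma)$. For $w\in S$,
$$\varphi_{\tau_0}(w-y_0)\ge\varphi_{\tau_0}(w)-\varphi_{\tau_0}(y_0)\ge-b'.$$
Proposition 2.4(i) gives $\|(q,w)\|\le R$. So $S$ is compact, and each $w\in S$ is within $\eta'$ of some $w'\in\Phi(q)$. Since $\varphi_\tau(w'-y)\ge0$, we get $\varphi_\tau(w-y_0)\ge-2\Lambda\eta'$. Applying Proposition 2.4(i) again,
$$\|w-y\|\le\eta'+\frac{2\kappa_0\Lambda\eta'}{\sigma-\tau}\le\frac{(\beta+2\kappa_0\Lambda)\eta'}{\sigma-\tau}\qquad(w\in S).$$

Let $y_1$ minimize $\ell$ on $S$. If $w\in\Psi(q)$ and $\varphi_\sigma(w-y_1)<0$, then $w\in S$ and $\ell(w)<\ell(y_1)$, which is impossible. Thus $y_1\in W_\sigma(\Psi(q))$. □

## 3. Second-order radial-asymptotic proto-differentiability and sharp remainders of Borwein perturbation maps

Let $f:P\times X\to Y$ be the objective and $C:P\rightrightarrows X$ the constraint map. The feasible set map in the objective space and the Borwein perturbation maps are
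$$F(p)=f(p,C(p)),\qquad\mathcal B_\sigma(p)=\operatorname{BoMin}_{K_\sigma}F(p),\qquad\mathcal B=\mathcal B_1.$$
Fix $\bar y\in\mathcal B(\bar p)$ and a direction $(\bar u,\bar v)$. Put
$$\sigma_0=\inf\{\tau>0\mid\bar y\in W_\tau(F(\bar p))\}.$$
By Proposition 2.4, $\sigma_0<1$, and $\bar y\in\mathcal B_\sigma(\bar p)$ exactly when $\sigma>\sigma_0$. Our assumptions are the following.

* **(A1)** $F$ is closed-valued and $L$-Lipschitz near $\bar p$.
* **(A2)** $\hat y(0)=\bar y$, and $\hat y(t')-\hat y(t)=(t'-t)\bar v+o(|t'-t|)$ as $t,t'\to0$ with $t,t'\ge0$.
* **(A3)** As $t,s\to0^+$, the sets $\operatorname{gph}\Delta_{t,s}F$ converge to the graph of a map $G$.

For $\hat y(t)=\bar y+t\bar v$, condition (A3) says that $F$ is proto-differentiable with derivative $G$. We allow a curved $\hat y$ in order to cover nonlinear objectives.

For comparison we list the assumptions of [7, Theorem 3.6]. Here $\bar x\in C(\bar p)$, $\bar y=f(\bar p,\bar x)$ and $\bar w\in X$. In (H3) we have weakened twice continuous differentiability to strict differentiability.

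* **(H1)** $C$ is proto-differentiable at $(\bar p,\bar x)$ in the direction $(\bar u,\bar w)$.
* **(H2)** If $t_k,s_k\to0^+$, $(q_k)$ converges and $\bar x+t_k\bar w+s_kx_k\in C(\bar p+t_k\bar u+s_kq_k)$, then $(x_k)$ has a convergent subsequence.
* **(H3)** $f$ is strictly differentiable at $(\bar p,\bar x)$, and $\bar v=\nabla f(\bar p,\bar x)(\bar u,\bar w)$.
* **(H4)** $F$ is Lipschitz near $\bar p$.
* **(H5)** $F(p)\subset\mathcal B(p)+K$ for $p$ near $\bar p$.
* **(H6)** Each $F(p)$ is totally ordered by $K$.

**Proposition 3.1.** *Assume* (H1)–(H3), *and put $\hat y(t)=f(\bar p+t\bar u,\bar x+t\bar w)$. Let $\Gamma$ be the set of all limits of $(\hat y(t_k)-\bar y-t_k\bar v)/s_k$ with $t_k,s_k\to0^+$.*

(i) *Conditions* (A2) *and* (A3) *hold, with $G(q)=\{\nabla f(\bar p,\bar x)(q,x)\mid x\in D_S^2C(q)\}$.*

(ii) *Let $(\bar p,\bar y)\in\operatorname{gph}H\subset\operatorname{gph}F$, and suppose that $\operatorname{gph}\Delta_{t,s}H\to\operatorname{gph}H'\neq\emptyset$. Then $D_S^2H(q)=H'(q)+\Gamma$ for all $q$. Moreover, $H$ is proto-differentiable if and only if*
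$$f(\bar p+t\bar u,\bar x+t\bar w)=\bar y+t\bar v\quad\text{for all small }t>0. \tag{3.1}$$
*In that case $\Gamma=\{0\}$.*

*Proof.* Strict differentiability gives (A2). It also gives, for bounded $(q_k,x_k)$ and $t_k,s_k\to0^+$,
$$\frac{f(\bar p+t_k\bar u+s_kq_k,\ \bar x+t_k\bar w+s_kx_k)-\hat y(t_k)}{s_k}=\nabla f(\bar p,\bar x)(q_k,x_k)+o(1).$$
By (H1), $\operatorname{gph}G$ lies in the inner limit in (A3). By (H2), every sequence $y_k\in\Delta_{t_k,s_k}F(q_k)$ with $q_k\to q$ has a subsequence converging to a point of $G(q)$. This proves (i).

Put $r(t)=\hat y(t)-\bar y-t\bar v$. The quotients in Definition 2.2 are $\Delta_{t,s}H+r(t)/s$. The subsequence property gives $D_S^2H(q)\subset H'(q)+\Gamma$. The reverse inclusion holds because $\operatorname{gph}\Delta_{t,s}H$ converges along every sequence $(t_k,s_k)$. Taking $t=s^2$ shows that $0\in\Gamma$, so $\operatorname{gph}D_S^2H\ne\emptyset$.

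Under (3.1), $r$ vanishes near $0$, so $H$ is proto-differentiable and $\Gamma=\{0\}$. Otherwise choose $t_k\to0^+$ with $r(t_k)\ne0$, and let $s_k=\|r(t_k)\|^2$. Then $\|r(t_k)\|/s_k\to\infty$, and the subsequence property shows that $\operatorname{gph}D_S^{2(b)}H=\emptyset$. □

The lower bound required in Proposition 2.5 turns out to be automatic. Its proof adapts the rescaling behind Shi's TP-derivative [11].

**Proposition 3.2.** *Assume* (A1)–(A3).

(i) *The map $G$ is $L$-Lipschitz. Its graph is a closed cone containing $0$ and is invariant under translation by $\mathbb R(\bar u,\bar v)$.*

(ii) *For each $\tau>\sigma_0$ there is $b$ such that $\varphi_\tau(y)\ge-b\|q\|$ for $y\in\Delta_{t,s}F(q)$, whenever $t$ and $s\|q\|$ are small enough. The same bound holds on $\operatorname{gph}G$.*

*Proof.* (i) Taking $t=s^2$ and using $\bar y\in F(\bar p)$ gives $0\in\operatorname{gph}G$. Identity (2.1) shows that the graph is a cone. For $a\in\mathbb R$ and $t=\sqrt s$, condition (A2) gives
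$$\operatorname{gph}\Delta_{t+as,s}F=\operatorname{gph}\Delta_{t,s}F-(a\bar u,a\bar v+o(1)),$$
and the invariance follows.

Let $(q_k,y_k)\to(q,y)$ with $y_k\in\Delta_{t_k,s_k}F(q_k)$, and let $q'\in P$. For large $k$ there is $y_k'\in\Delta_{t_k,s_k}F(q')$ with $\|y_k'-y_k\|\le L\|q'-q_k\|$. A cluster point of $(y_k')$ lies in $G(q')$ and is within $L\|q'-q\|$ of $y$.

(ii) By (A1), it suffices to show that $\varphi_\tau\ge0$ on $F(\bar p+t\bar u)-\hat y(t)$ for small $t$. Choose $\tau'\in(\sigma_0,\tau)$. Since $\bar y\in W_{\tau'}(F(\bar p))$, (A1) gives a constant $b_0$ with
$$\varphi_{\tau'}(y-\bar y)\ge-b_0\|p-\bar p\|\qquad(y\in F(p),\ p\text{ near }\bar p). \tag{3.2}$$
Dividing by $s$ and passing to the limit with $t=s^2$ shows that $\varphi_{\tau'}\ge0$ on $G(0)$.

Suppose that $t_k\to0^+$, $w_k\in F(\bar p+t_k\bar u)-\hat y(t_k)$ and $\varphi_\tau(w_k)<0$. By (3.2), $\varphi_{\tau'}(w_k)\ge-O(t_k)$. Proposition 2.4(i) gives $s_k:=\|w_k\|\to0^+$. A cluster point $w$ of $w_k/s_k$ is a unit vector in $G(0)$ with $\varphi_\tau(w)\le0\le\varphi_{\tau'}(w)$. This contradicts Proposition 2.4(i). □

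For $\sigma>\sigma_0$, define the candidate derivative $G_\sigma$ by
$$\operatorname{gph}G_\sigma=M_\sigma:=\operatorname{cl}\{(q,y)\mid y\in\operatorname{BoMin}_{K_\sigma}G(q)\}.$$
By Propositions 2.4 and 3.2, the sets $M_\sigma$ are closed cones containing $0$. They increase with $\sigma$ and are invariant under translation by $\mathbb R(\bar u,\bar v)$. Put
$$n=\begin{cases}d+m-1,&(\bar u,\bar v)=(0,0),\\ \max\{1,d+m-2\},&(\bar u,\bar v)\ne(0,0).\end{cases}$$
The next proposition bounds how often $M_\sigma$ can change by more than $\rho$.

**Proposition 3.3.** *Assume* (A1)–(A3), *and let $\sigma_0<\alpha<\beta$. There is $\kappa_2$ such that each $\rho\in(0,1]$ admits a set $T_\rho\subset[\alpha,\beta]$, containing $\alpha$ and $\beta$, with at most $\kappa_2\rho^{1-n}$ elements and the following property. If $[\tau,\tau']\subset[\alpha,\beta]\setminus T_\rho$, then*
$$\operatorname{dist}(\xi,M_\tau)\le\rho\|\xi\|\quad\text{for all }\xi\in M_{\tau'}.$$

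*Proof.* Let $(z,\zeta)\in W_\beta(G(q))$ and $(z',\zeta')\in W_\beta(G(q'))$. With $\Lambda$ a Lipschitz constant of $\varphi_\beta$, the Lipschitz property of $G$ gives
$$\zeta'-\zeta+\beta\gamma(z-z')\ge-\Lambda L\|q-q'\|.$$
The same holds with the two points interchanged. So $M_\beta$ is the graph of a Lipschitz function on a subset of $P\times Z$. Consequently, a $\rho$-separated subset of $M_\beta\cap3\mathbb B$ has $O(\rho^{-(d+m-1)})$ points.

Let $\Sigma$ be the unit sphere of $(\bar u,\bar v)^\perp$, and let $\xi_1,\dots,\xi_N\in M_\beta\cap\Sigma$ be $\rho$-separated. We have
$$\|\lambda\xi_i-\lambda'\xi_j\|^2=(\lambda-\lambda')^2+\lambda\lambda'\|\xi_i-\xi_j\|^2 .$$
Hence the points $\lambda\xi_i$, with $\lambda\in\{1,1+\rho,\dots\}\cap[1,2]$, are at least $N/\rho$ points of $M_\beta$ that are $\rho$-separated. If $(\bar u,\bar v)\neq0$, translate them along this vector by the distances $0,\rho,2\rho,\ldots\le1$. This gives at least $N/\rho^2$ such points in $3\mathbb B$. In both cases $N=O(\rho^{1-n})$.

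Thus $M_\beta\cap\Sigma$ is the union of $O(\rho^{1-n})$ nonempty sets $U_i$ of diameter at most $\rho$. Let $T_\rho$ consist of $\alpha$, $\beta$ and the numbers
$$\vartheta_i=\inf\{\sigma\in[\alpha,\beta]\mid M_\sigma\cap U_i\ne\emptyset\}.$$
If $\xi\in M_{\tau'}\cap U_i$, then $\vartheta_i\le\tau'$, and hence $\vartheta_i<\tau$. So $M_\tau$ meets $U_i$, and $\operatorname{dist}(\xi,M_\tau)\le\rho$. Homogeneity and translation invariance give the general case. □

The remainders of the feasible set map and of the Borwein map are
$$\eta_R(t,s)=\operatorname{haus}_R(\operatorname{gph}\Delta_{t,s}F,\operatorname{gph}G),\qquad E_\sigma(t,s)=\operatorname{haus}_1(\operatorname{gph}\Delta_{t,s}\mathcal B_\sigma,M_\sigma).$$
By (A3), $\eta_R(t,s)\to0$ for every $R$.

**Theorem 3.4.** *Assume* (A1)–(A3), *and let $\sigma_0<\alpha<\beta$. There are $R,\kappa,\delta>0$ such that the following statements hold.*

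(i) *For each $\rho\in(0,1]$ there is a set $T_\rho$ of at most $\kappa\rho^{1-n}$ numbers such that*
$$E_\sigma(t,s)\le\rho+\frac{\kappa\,\eta_R(t,s)}{\operatorname{dist}(\sigma,T_\rho)}\qquad(\sigma\in[\alpha,\beta]\setminus T_\rho,\ \ 0<t,s<\delta).$$

(ii) *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with*
$$\int_0^1\frac{\omega(\rho)}{\rho^{n+1}}\,d\rho<\infty. \tag{3.3}$$
*For almost every $\sigma\in[\alpha,\beta]$ there is $\rho_\sigma>0$ such that, for $0<\rho<\rho_\sigma$ and $0<t,s<\delta$,*
$$\eta_R(t,s)\le\omega(\rho)\quad\Longrightarrow\quad E_\sigma(t,s)\le\rho. \tag{3.4}$$
*In particular, for each $\varepsilon>0$ and almost every $\sigma\in[\alpha,\beta]$,*
$$E_\sigma=O\Big(\big(\eta_R\log^{1+\varepsilon}(1/\eta_R)\big)^{1/n}\Big)\quad\text{as }t,s\to0^+, \tag{3.5}$$
*where the bound is read as $0$ if $\eta_R=0$.*

(iii) *For almost every $\sigma>\sigma_0$, the sets $\operatorname{gph}\Delta_{t,s}\mathcal B_\sigma$ converge to $M_\sigma$. For $\hat y(t)=\bar y+t\bar v$, this says that $\mathcal B_\sigma$ is proto-differentiable with derivative $G_\sigma$.*

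*Proof.* Fix $\tau_0\in(\sigma_0,\alpha)$ and take $b$ from Proposition 3.2(ii). Take $R,\kappa_1$ from Proposition 2.5, and $T_\rho,\kappa_2$ from Proposition 3.3. Choose $\delta$ so that, for $t,s<\delta$, Proposition 2.5 applies to $\Phi=\Delta_{t,s}F$ and $G$, in either order, with $\eta=\eta_R(t,s)\le1$. Note that $\Delta_{t,s}\mathcal B_\sigma(q)=\operatorname{BoMin}_{K_\sigma}\Phi(q)$.

(i) Put $h=\operatorname{dist}(\sigma,T_\rho)/3$. Then $[\sigma-2h,\sigma+2h]\subset[\alpha,\beta]\setminus T_\rho$.

Let $(q,y)\in\operatorname{gph}\Delta_{t,s}\mathcal B_\sigma\cap\mathbb B$. Since $y\in W_\sigma(\Phi(q))$, there is $y'\in W_{\sigma+h}(G(q))$ with $\|y'-y\|\le\kappa_1\eta/h$. The point $(q,y')$ lies in $M_{\sigma+2h}$. By Proposition 3.3,
$$\operatorname{dist}((q,y),M_\sigma)\le\frac{\kappa_1\eta}h+\rho\Big(1+\frac{\kappa_1\eta}h\Big)\le\rho+\frac{2\kappa_1\eta}h .$$

Conversely, let $\xi\in M_\sigma\cap\mathbb B$. There is $\xi'\in M_{\sigma-2h}$ with $\|\xi-\xi'\|\le\rho$. It is a limit of points $(q,y)\in3\mathbb B$ with $y\in W_{\sigma-2h}(G(q))$. Each such $y$ is within $\kappa_1\eta/h$ of
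$$W_{\sigma-h}(\Phi(q))\subset\Delta_{t,s}\mathcal B_\sigma(q).$$
Thus $\operatorname{dist}(\xi,\operatorname{gph}\Delta_{t,s}\mathcal B_\sigma)\le\rho+\kappa_1\eta/h$. This proves (i) with $\kappa=\max\{6\kappa_1,\kappa_2\}$.

(ii) Put $\rho_j=2^{-j}$ and
$$N_j=\{\sigma\in[\alpha,\beta]\mid\operatorname{dist}(\sigma,T_{\rho_{j+2}})<\kappa\,\omega(\rho_j)/\rho_{j+2}\}.$$
The measure of $N_j$ is at most $2\kappa^24^n\omega(\rho_j)\rho_j^{-n}$. These numbers are summable by (3.3) and the monotonicity of $\omega$. By the Borel–Cantelli lemma, almost every $\sigma$ belongs to only finitely many $N_j$.

Fix such a $\sigma$. If $j$ is large, $\rho_{j+1}<\rho\le\rho_j$ and $\eta_R\le\omega(\rho)$, then (i) gives $E_\sigma\le2\rho_{j+2}<\rho$. This is (3.4).

For (3.5), take $\omega(\rho)=\rho^n(1+\log(1/\rho))^{-1-\varepsilon}$. For small $\eta>0$, the number $\rho=(\eta\log^{1+\varepsilon}(1/\eta))^{1/n}$ satisfies $\eta\le\omega(\rho)$.

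(iii) By (ii), $E_\sigma\to0$ for almost every $\sigma\in[\alpha,\beta]$. Use (2.1), and exhaust $(\sigma_0,\infty)$ by countably many such intervals. □

We now show that condition (3.3) cannot be weakened, whatever the cone $K$.

**Theorem 3.5.** *Let $m\ge2$ and $0<\alpha<\beta$. Let $\bar v=0$, and suppose that either $\bar u=0$, or $d\ge2$ and $\bar u\ne0$. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, and suppose that the integral in* (3.3) *diverges.*

*Then there is a compact-valued Lipschitz map $F$ satisfying* (A1)–(A3) *at $(\bar p,\bar y)=(0,0)$, with $\hat y\equiv0$, that has the following property. For every $\sigma\in(\alpha,\beta]$ and every $R>0$, there are $s_k,\rho_k\to0^+$ such that*
$$\eta_R(t,s_k)\le\omega(\rho_k)\quad\text{and}\quad E_\sigma(t,s_k)>\rho_k\qquad\text{for all }t>0.$$
*Moreover,* (H1)–(H5) *hold for $X=Y$, $C=F$, $f(p,x)=x$ and $\bar w=0$.*

*Proof.* Suppose first that $\bar u=0$, so that $n=d+m-1$. Identify $P$ with $\mathbb R^d$ and $Z$ with $\mathbb R^{m-1}$. All cubes are parallel to the axes. Choose $\mu>0$ such that $\gamma(z-z')\le\mu r$ whenever $z,z'$ lie in a closed cube of side $r$. A constant $a_0\in(0,1]$, independent of $\omega$ and of the choices below, will be specified in Step 4.

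We construct a frontier whose points become minimal at prescribed values $\theta$ of $\sigma$. It depends on an auxiliary variable $x\in\mathbb R^{d-1}$, which is absent if $d=1$.

*Step 1: the prescribed values.* Let $\Omega\subset(0,1)^{m-1}$ be an open cube of side $a\le1/d$, and put $r_j=2^{-j}a$. Consider the $2^{j(m-1)}$ open dyadic subcubes of $\Omega$ of side $r_j$. Let $Z_j$ be the set of their centres, and let $V_j$ be the complement of their union in $Z$. Then $V_j$ is closed and $V_j\cup Z_j\subset V_{j+1}$.

Put $X_j=r_j\{0,\dots,2^j-1\}^{d-1}$. The set $X_j\times Z_j$ has $2^{j(n-1)}$ elements. Divergence of the integral gives $\sum_j2^{j(n-1)}\omega(a_0r_j)/r_j=\infty$. So we can choose $J\ge1$ and $\delta_0,\dots,\delta_{J-1}$ with
$$0<\delta_j\le\frac{\omega(a_0r_j)}{\mu\|e\|r_j},\qquad\sum_{j<J}2^{j(n-1)}\delta_j=\beta-\alpha. \tag{3.6}$$
Put $\tau_0=\alpha$ and $\tau_{j+1}=\tau_j+2^{j(n-1)}\delta_j$. For $j<J$, assign to the pairs $(x_0,c)\in X_j\times Z_j$, bijectively, the labels
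$$\lambda(x_0,c)\in\{\tau_j+\delta_j,\ \tau_j+2\delta_j,\ \dots,\ \tau_{j+1}\}.$$
Call $(\lambda(x_0,c)-\delta_j,\lambda(x_0,c)]$ the *window* of the pair. The windows partition $(\alpha,\beta]$.

Let $\theta(x,z)$ equal $\alpha$ on $V_0$, equal $\tau_{j+1}$ on $V_{j+1}\setminus(V_j\cup Z_j)$ for $j<J$, and equal $\beta$ outside $V_J$. For $c\in Z_j$ with $j<J$, put
$$\theta(x,c)=\min\Big\{\tau_{j+1},\ \min_{x_0\in X_j}\Big[\lambda(x_0,c)+\frac{2(\tau_{j+1}-\tau_j)}{r_j}\|x-x_0\|\Big]\Big\}.$$
Then $\theta\le\tau_j$ on $V_j$, $\theta>\tau_j$ on $Z_j$, and $\theta\ge\tau_{j+1}$ outside $V_j\cup Z_j$. Each function $\theta(x,\cdot)$ takes finitely many values and has closed sublevel sets. If $(x_0,c)\in X_j\times Z_j$ and $Q$ is the open subcube with centre $c$, then
$$\theta(x,z)\ge\theta(x_0,c)=\lambda(x_0,c)\qquad(z\in Q,\ \|x-x_0\|\le r_j/2). \tag{3.7}$$

*Step 2: a Lipschitz function realizing these values.* Define
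$$g_\Omega(x,z)=\inf\Big\{\sum_{i=1}^k\theta(x,z_i)\,\gamma(z_i-z_{i-1})\ \Big|\ k\ge0,\ z_0\in V_0,\ z_k=z\Big\}.$$
We omit $x$ when it is fixed. We have $0\le g_\Omega\le\beta\mu$, $g_\Omega=0$ outside $\Omega$, and
$$g_\Omega(z)\le g_\Omega(z')+\theta(z)\gamma(z-z')\qquad(z,z'\in Z). \tag{3.8}$$

If $1\le i<k$ and $\theta(z_i)\ge\theta(z_{i+1})$, deleting $z_i$ from a chain does not increase its cost. It is therefore enough to consider chains of bounded length. Their cost is lower semicontinuous and coercive, so the infimum is attained. After further deletions, $\theta(z_1)<\dots<\theta(z_k)$. Taking the last step of such a chain shows that
$$\text{each }z\in\Omega\text{ has some }z'\text{ with }\theta(z')<\theta(z)\text{ and equality in (3.8)}. \tag{3.9}$$
We may take $z'\in\operatorname{cl}\Omega$. Indeed, a point $z'\notin\operatorname{cl}\Omega$ can be replaced by the point where $[z',z]$ meets $\partial\Omega$.

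Let $Q$ be the subcube with centre $c\in Z_j$, let $z'\notin Q$, and let $w\in[z',c]\cap\partial Q$. Then $w\in V_j$ and $\gamma(c-z')=\gamma(c-w)+\gamma(w-z')$. By (3.8),
$$g_\Omega(z')+\tau\gamma(c-z')\ge g_\Omega(w)+\tau\gamma(c-w)\qquad(\tau\ge\tau_j). \tag{3.10}$$
For $z=c$, the point $z'$ in (3.9) lies in $(V_j\cup Z_j)\setminus\{c\}$, and hence outside $Q$. Therefore
$$g_\Omega(x,c)=\min_{w\in\partial Q}\big[g_\Omega(x,w)+\theta(x,c)\gamma(c-w)\big].$$
For $z\in V_{j+1}\setminus(V_j\cup Z_j)$, relations (3.8) and (3.9) give
$$g_\Omega(x,z)=\min_{z'\in V_j\cup Z_j}\big[g_\Omega(x,z')+\tau_{j+1}\gamma(z-z')\big].$$
The same formula, with $j=J-1$, holds for $z\notin V_J$.

By these two formulas, passing from $V_j$ to $V_{j+1}$ increases the Lipschitz constant in $x$ by at most $2\mu(\tau_{j+1}-\tau_j)$. So every function $g_\Omega(\cdot,z)$ is $2\mu(\beta-\alpha)$-Lipschitz. Together with (3.8), this shows that $g_\Omega$ is Lipschitz with a constant independent of $\Omega$.

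*Step 3: the derivative $G$.* Choose infinitely many disjoint cubes $\Omega_i$ as in Step 1. Their sides tend to $0$. The function $g=\sup_ig_{\Omega_i}$ is bounded and Lipschitz, and it equals $g_{\Omega_i}$ on $\operatorname{cl}\Omega_i$. For $q\neq0$, let $x(q)$ be the vector of the first $d-1$ coordinates of $q/\|q\|$. Put
$$A(x)=\{(z,g(x,z))\mid z\in[0,1]^{m-1}\},\qquad G(q)=\|q\|A(x(q)),\qquad G(0)=\{0\}.$$
The map $G$ is compact-valued, Lipschitz and positively homogeneous.

Let $z\in\Omega_i$, and let $\theta$ be the function attached to that cube. If $\sigma\le\theta(x,z)$, then $(z,g(x,z))$ is not $K_\sigma$-minimal in $A(x)$, by (3.9). If $\sigma>\theta(x,z)$, it is Borwein $K_\sigma$-minimal, since (3.8) and $g\ge g_{\Omega_i}$ place it in $W_{\theta(x,z)}(A(x))$. Points over the complement of the cubes have height $0$ and lie in every $W_\tau(A(x))$. In particular, every $K_\sigma$-minimal point of $A(x)$ is Borwein $K_\sigma$-minimal.

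*Step 4: small perturbations with a large effect.* Consider a labelled pair $(x_0,c)$ of level $j$ in one of the cubes $\Omega=\Omega_i$. Let $Q$ be its subcube, and let $\sigma$ lie in its window. Put
$$\tau=\lambda(x_0,c)-\delta_j\ge\tau_j,\qquad\varepsilon=\mu\delta_jr_j,\qquad y^*=(c,\ g(x_0,c)-\varepsilon).$$
For $z'\in\operatorname{cl}Q$, (3.8) gives
$$g_\Omega(x_0,z')+\tau\gamma(c-z')\ge g_\Omega(x_0,c)-\varepsilon .$$
By (3.10), this holds for all $z'\in Z$. Since $g\ge g_\Omega$ and $\tau<\sigma$,
$$y^*\in W_\tau\big(A(x_0)\cup\{y^*\}\big)\subset\operatorname{BoMin}_{K_\sigma}\big(A(x_0)\cup\{y^*\}\big). \tag{3.11}$$

As $\|x_0\|<1$, there is a unit vector $q^*$ with $x(q^*)=x_0$. There are constants $D\ge1$ and $\nu\in(0,1/2)$, depending only on $\beta$, $\mu$ and the fixed coordinates, with two properties:

* $\|(q^*,y^*)\|\le D$;
* each point of $\operatorname{gph}G$ within $\nu r_j$ of $(q^*,y^*)$ has the form $(q,\|q\|(z,g(x(q),z)))$, with $\|x(q)-x_0\|\le r_j/2$ and $z\in Q$.

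The second property holds because $\|q\|$ differs from $1$ by at most $\nu r_j$, so that both $\|x(q)-x_0\|$ and $\|z-c\|$ are $O(\nu r_j)$. By (3.7) and Step 3, none of these nearby points is $K_\sigma$-minimal in its fibre. Hence
$$\operatorname{dist}((q^*,y^*),M_\sigma)\ge\nu r_j. \tag{3.12}$$
We set $a_0=\nu/(2D)$.

*Step 5: the map $F$.* Enumerate the labelled pairs of all the cubes. Write $c_k,\varepsilon_k,q_k^*,y_k^*$ for the data of the $k$-th pair, and $r^{(k)}$ for the side of its subcube. Each cube has finitely many pairs, so $r^{(k)}\to0$ and $\varepsilon_k\to0$. Choose $l_k>0$ such that $l_{k+1}\le l_k/(k+3)$ and $\varepsilon_kl_k$ is nonincreasing. Put $b_k(0)=0$, and define
$$b_k(p)=\|p\|\big(c_k,g(x(p),c_k)\big)-\varepsilon_k\max\big\{0,\ l_k-2\big|\|p\|-l_k\big|\big\}\,e\qquad(p\neq0),$$
$$F(p)=G(p)\cup\{b_k(p)\mid k\ge1\}.$$

The functions $b_k$ have a common Lipschitz constant. Moreover, $b_k(p)\in G(p)$ unless $l_k/2<\|p\|<3l_k/2$, and these shells are disjoint. So $F$ is Lipschitz, and $F(p)$ is $G(p)$ with at most one point added. Also
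$$G(p)\subset F(p)\subset G(p)+o(\|p\|)\mathbb B,\qquad F(p)\subset O(\|p\|)\mathbb B .$$
This gives (A1)–(A3) and (H1)–(H4).

Every $K$-minimal point of $F(p)$ is Borwein $K$-minimal. For a point of $G(p)$, this follows from Step 3, because the added point contributes only one ray to the generated cone. For the added point, it follows because this point is isolated in a compact set, so that the generated cone is closed. A compact set is dominated by its minimal points. Thus (H5) holds.

Fix $\sigma\in(\alpha,\beta]$ and $R>0$. Each cube has a pair whose window contains $\sigma$, so there are infinitely many such indices $k$. For these, put $s_k=Dl_k$ and $\rho_k=a_0r^{(k)}$. By (3.11), the point $(q_k^*,y_k^*)/D$ belongs to $\operatorname{gph}\Delta_{t,s_k}\mathcal B_\sigma\cap\mathbb B$. By (3.12),
$$E_\sigma(t,s_k)\ge\nu r^{(k)}/D=2\rho_k .$$
For large $k$ we have $Rs_k<l_{k-1}/2$, so only shells with index at least $k$ meet $Rs_k\mathbb B$. By (3.6),
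$$\eta_R(t,s_k)\le\varepsilon_kl_k\|e\|/s_k\le\varepsilon_k\|e\|\le\omega(\rho_k).$$

Finally, let $d\ge2$ and $\bar u\ne0$. Carry out the construction on $\bar u^\perp$, where the exponent is $(d-1)+m-1=n$. Compose the resulting map with the orthogonal projection onto $\bar u^\perp$. All the relevant graphs become cylinders along $\bar u$. The assumptions persist, and $\eta_R$ and $E_\sigma$ are unchanged. □

In the cases covered by Theorem 3.5, one cannot take $\varepsilon=0$ in (3.5). To see this, apply the theorem with $\omega(\rho)=\rho^n/(\log(1/\rho)\log\log(1/\rho))$ for small $\rho$.

We turn to the prescribed cone $K$.

**Theorem 3.6.** *Assume* (A1)–(A3). *Let $\sigma_0<\alpha<1$, and take $R$ from the proof of Theorem 3.4 with $\beta=1$. Suppose that for all small $t,s>0$ there is $h=h(t,s)\in(0,1-\alpha]$ such that*
$$y\in\Delta_{t,s}\mathcal B(q),\quad\|(q,y)\|=1\quad\Longrightarrow\quad y\in W_{1-h}(\Delta_{t,s}F(q)).$$
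*If $\eta_R(t,s)/h(t,s)\to0$ as $t,s\to0^+$, then $\operatorname{gph}\Delta_{t,s}\mathcal B\to M_1$.*

*Proof.* Apply Proposition 2.5 with the parameters $1-h$ and $1-h/2$. It shows that every unit vector of $\operatorname{gph}\Delta_{t,s}\mathcal B$ is within $2\kappa_1\eta_R/h$ of $M_1$. By (2.1), a point of this graph with norm $\lambda\in(0,1]$ is within $2\kappa_1\eta_R(t,\lambda s)/h(t,\lambda s)$ of $M_1$. This tends to $0$ uniformly in $\lambda$.

Conversely, let $y\in\operatorname{BoMin}_KG(q)$ with $\|(q,y)\|\le3$. Then $y\in W_\tau(G(q))$ for some $\tau\in[\alpha,1)$. Proposition 2.5, with the parameters $\tau$ and $(1+\tau)/2$, gives $\operatorname{dist}(y,\Delta_{t,s}\mathcal B(q))\to0$. Finitely many such points approximate the compact set $M_1\cap\mathbb B$ to any given accuracy. Hence $E_1\to0$. □

**Corollary 3.7.** *Assume* (H1)–(H4), *and let $G$ and $\Gamma$ be as in Proposition 3.1.*

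(i) *If $F$ is closed-valued near $\bar p$, then for almost every $\sigma>\sigma_0$,*
$$D_S^2\mathcal B_\sigma(q)=G_\sigma(q)+\Gamma\qquad\text{for all }q\in P.$$

(ii) *If* (H5) *and* (H6) *hold, then*
$$D_S^2\mathcal B(q)=\operatorname{BoMin}_KG(q)+\Gamma\qquad\text{for all }q\in P.$$

*In each case, the Borwein map concerned is proto-differentiable if and only if* (3.1) *holds, and then $\Gamma=\{0\}$.*

*Proof.* Case (i) follows from Proposition 3.1 and Theorem 3.4(iii).

In case (ii), for $p$ near $\bar p$ we have $\mathcal B(p)=\{b(p)\}$ and $\operatorname{cl}F(p)\subset b(p)+K$. Replacing $F(p)$ by its closure changes neither $\mathcal B$ near $\bar p$ nor $G$, and it gives (A1). Since $b(p)\in W_\tau(\operatorname{cl}F(p))$ for every $\tau>0$, Theorem 3.6 applies with constant $h$.

It remains to identify $G_1$. Let $y\in G_1(q)$ and $y'\in G(q)$. Choose $(q_k,y_k)\to(q,y)$ with $y_k\in\Delta_{t_k,s_k}\mathcal B(q_k)$. By (A3) and the Lipschitz property, there are $y_k'\in\Delta_{t_k,s_k}F(q_k)$ with $y_k'\to y'$. Since $y_k'-y_k\in K$, we obtain $y'-y\in K$. Thus $y$ is the least element of $G(q)$, and $G_1(q)=\operatorname{BoMin}_KG(q)$. Now apply Proposition 3.1(ii). □

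The first example shows that [7, Theorem 3.6] needs this correction.

**Example 3.8.** Let $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $C(p)=\{0\}$ and $f(p,x)=p^2$. Take $\bar p=\bar x=0$ and $(\bar u,\bar w)=(1,0)$. Conditions (H1)–(H6) hold, $f$ is smooth, and $\mathcal B(p)=\{p^2\}$. The quotient in Definition 2.2 equals $t^2/s+2tq+sq^2$. Therefore
$$D_S^2\mathcal B(q)=\mathbb R_+,\qquad D_S^{2(b)}\mathcal B(q)=\emptyset,$$
whereas the formula in [7] gives $\{0\}$. The proof there discards a Hessian term multiplied by $t_k/r_k$, and this factor need not tend to zero.

The second example shows that exceptional dilations occur, and that Theorem 3.6 fails if $\eta_R/h$ is merely bounded.

**Example 3.9.** Let $P=\mathbb R$, $Y=\mathbb R^2$ and $K=\{(z,\zeta)\mid\zeta\ge|z|\}$. Take the base point and the direction equal to zero, and $\hat y\equiv0$. Put $F(0)=\{(0,0)\}$ and
$$F(p)=\{(0,0),\ (p,|p|+p^2\chi(p))\}\qquad(p\ne0).$$
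For both choices of $\chi$ below, (A1)–(A3) hold with $G(q)=\{(0,0),(q,|q|)\}$. For small $p\neq0$, the second point of $F(p)$ belongs to $\mathcal B(p)$ exactly when $\chi(p)<0$.

If $\chi(p)=\sin\log|p|$, then $(1,1)\in D_S^2\mathcal B(1)$. Scales $s_k$ with $\chi(s_k)=1$ show that $(1,1)\notin D_S^{2(b)}\mathcal B(1)$. So $\mathcal B$ is not proto-differentiable.

If $\chi\equiv-1$, the implication in Theorem 3.6 holds with $h=s/2$, and $\eta_R\le R^2s$. Nevertheless $\operatorname{gph}\Delta_{t,s}\mathcal B\to\operatorname{gph}G$, while $M_1=\mathbb R\times\{(0,0)\}$.

**Remark 3.10.**

(i) Theorem 3.4 uses none of (H2), (H5) and (H6). It allows unbounded nonconvex values and frontiers with infinitely many points. It does not assert that $\sigma=1$ is nonexceptional, and Example 3.9 shows that it cannot.

(ii) Uniform Henig efficiency, as used in [2, 6], gives the hypothesis of Theorem 3.6 with constant $h$, because every convex cone containing $K\setminus\{0\}$ in its interior contains some $K_{1-h}$. Here $h$ may tend to zero. Those papers use other derivatives and other regularity assumptions, so we do not claim to contain their theorems.

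(iii) The Hölder estimates in [3] follow from an assumed growth rate. In Theorem 3.4 no growth rate is assumed: for almost every dilation, the exponent depends only on the dimensions and on whether the direction vanishes. We have not proved sharpness for a nonzero direction when $d=1$.
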